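# Balanced truncation with random test spaces: error bounds and pole preservation on domains of any connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reduction for linear systems whose poles lie in an open set $\mathbb A\subset\mathbb C$. Our main result is an Adamyan–Arov–Krein type theorem that needs no assumption on the shape of $\mathbb A$. For a bounded matrix function on the complement of $\mathbb A$, the best uniform error of models with $r$ states and poles in $\mathbb A$ equals, up to a factor $O(r^6)$, the weighted distance from its Loewner kernel to the kernels of rank $r$. The constant is absolute, and a factor of order $r$ is necessary.

We apply this to the Gramians of Borghi, Breiten and Gugercin on bounded sets with finitely many rectifiable boundary components. A randomized variant of their method keeps all poles in $\mathbb A$. With probability at least one half, its $\mathcal H_\infty$ error is at most the first neglected singular value times $O(r^6)$, a squared logarithm, and a geometric ratio involving the distance from the spectrum to the boundary. Random test spaces also give an a priori bound on the mean error for affinely structured systems with positive definite Gramians, without control of the poles.

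## 1 Introduction

Consider a linear time invariant system $\dot x=Ax+Bu$, $y=Cx$, with $n$ states, $m$ inputs, $q$ outputs and transfer function
$$G(z)=C(zI-A)^{-1}B. \tag{1}$$
Suppose that the eigenvalues of $A$ lie in an open set $\mathbb A\subset\mathbb C$. We look for a reduced order model $G_r$ with at most $r\ll n$ states, whose poles also lie in $\mathbb A$ and which is close to $G$ outside $\mathbb A$.

For a half-plane or a disk, balanced truncation (BT) solves this problem, with error at most twice the sum of the neglected Hankel singular values [8, 9]. Borghi, Breiten and Gugercin [5] extended BT to other domains by means of conformal maps, with the wave and Schrödinger equations in mind. They prove that their algorithm, `conformalBT`, keeps the poles in $\mathbb A$ for a class of Möbius maps. Their error bound, like the bound for structured systems in [18] on which it is based, contains the resolvent of the reduced model. It is therefore available only a posteriori.

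This is a real obstacle. On an annulus, truncation with boundary Gramians can put a pole in the hole although the neglected singular value is exponentially small (Section 5.1). We ask whether small singular values still guarantee a good model with the right poles, whatever the topology of the domain.

Earlier work answers parts of this question. The theorem of Adamyan, Arov and Krein [1] identifies low-rank approximation of a Hankel operator with meromorphic approximation on the disk. Prokhorov [16, 17] treats scalar functions on domains with $h$ boundary curves; the approximants are meromorphic and have up to $h-1$ additional poles. Convex relaxations of the uniform problem are developed for scalar functions in [13, 19] and for a common scalar denominator in [20]. Exact $\mathcal H_\infty$ optimization is NP-hard [21]. We know of no earlier bound for matrix functions on multiply connected domains that keeps the number of states at $r$.

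Our contributions are the following.

1. For every open set $\mathbb A\ne\mathbb C$, a rank $r$ approximation of the Loewner kernel, in a weighted uniform norm, can be turned into a model with at most $r$ states and poles in $\mathbb A$. The loss is $O(r^6)$, independently of $\mathbb A$, $n$, $m$ and $q$ (Theorem 2). It cannot be $o(r)$ (Section 5.2).
2. For bounded $\mathbb A$ with finitely many rectifiable boundary components, we give a randomized variant of `conformalBT` that preserves the pole region. With probability at least $1/2$ it satisfies an a priori $\mathcal H_\infty$ bound in terms of $\sigma_{r+1}$ (Theorem 3). The factor depends on $r$, on the geometry of the boundary and the spectrum, and logarithmically on the accuracy. On regular boundaries, $\sigma_{r+1}$ also bounds the optimal error from below.
3. For transfer functions $CK(\omega)^{-1}B$ with affine structure and positive definite Gramians, a Gaussian test space gives an a priori bound on the expected weighted $L^1$ error (Theorem 1). For the Gramians of [5] on a rectifiable Jordan domain, the constants are universal (Corollary 1).

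Several ingredients are borrowed. Gaussian sketches come from randomized linear algebra [10] and are used for minimal residual models in [2]. The norming measure in Lemma 2 is due to Kiefer and Wolfowitz [11]. Separating eigenvalues by randomness is the theme of [3], and deleting spurious poles is common in rational approximation [14].

Section 2 collects definitions. Section 3 introduces the random test spaces and the algorithm. Section 4 proves pole preservation and the uniform bounds, and Section 5 gives two examples.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We put $\mathbb A^c=\mathbb C\setminus\mathbb A$ and $\|G\|_{\mathbb A^c}=\sup_{z\in\mathbb A^c}\|G(z)\|$. For an injective matrix $J$, let $J^+=(J^*J)^{-1}J^*$. A *Gaussian* matrix has independent complex entries with density $\pi^{-1}e^{-|t|^2}$. The letter $\kappa$ denotes an absolute constant that may change from line to line. Throughout, $r\ge1$.

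## 2 Preliminaries

### 2.1 Gramians on the boundary of a domain

The results on boundary Gramians use the following hypothesis. Theorems 1 and 2 do not need it.

**Assumption 1.** The open set $\mathbb A$ is bounded. Its boundary $\Gamma$ consists of finitely many disjoint rectifiable Jordan curves or arcs, of total length $\ell$. The realization (1) is minimal, the eigenvalues of $A$ lie in $\mathbb A$, and $r<n$.

Let $d\mu=|dz|/2\pi$ on $\Gamma$, and put $x(z)=(zI-A)^{-1}B$ and $y(z)=C(zI-A)^{-1}$. The Gramians are
$$X_c=\int_\Gamma xx^*\,d\mu,\qquad X_o=\int_\Gamma y^*y\,d\mu. \tag{2}$$
When $\Gamma$ is one curve parametrized by a conformal map, a change of variables shows that these are the Gramians of [5]. They are positive definite by minimality. We may therefore use balanced coordinates, in which
$$X_c=X_o=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_n>0.$$
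We split $y=[y_1,\,y_2]$ and $x=[x_1;\,x_2]$ after the first $r$ states. `conformalBT` uses the first $r$ coordinate vectors as both trial and test basis.

### 2.2 The Loewner kernel

Let $\mathbb A\neq\mathbb C$ be any open set and let $G:\mathbb A^c\to\mathbb C^{q\times m}$ be bounded. Denote by $\mathcal R_r(\mathbb A)$ the set of functions
$$R(z)=D_r+C_r(zI-A_r)^{-1}B_r,$$
where $A_r$ has size at most $r$ and all its eigenvalues in $\mathbb A$. The optimal error is
$$\rho_r(G,\mathbb A)=\inf_{R\in\mathcal R_r(\mathbb A)}\|G-R\|_{\mathbb A^c}.$$

The Loewner kernel of $G$ is $(G(w)-G(z))/(w-z)$; see [12]. We measure its distance from the kernels of rank $r$ with the weight $|w-z|$.

**Definition 1.** A pair $F:\mathbb A^c\to\mathbb C^{q\times r}$, $H:\mathbb A^c\to\mathbb C^{r\times m}$ is an *$\varepsilon$-factorization* of $G$ if $(1+|z|)F(z)$ and $(1+|z|)H(z)$ are bounded and
$$\|G(w)-G(z)-(w-z)F(w)H(z)\|\le\varepsilon\qquad(w,z\in\mathbb A^c). \tag{3}$$
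The infimum of all such $\varepsilon$ is denoted by $a_r(G,\mathbb A)$.

The factors need not be rational, or even continuous. For $R\in\mathcal R_r(\mathbb A)$, the choice $F(w)=-C_r(wI-A_r)^{-1}$ and $H(z)=(zI-A_r)^{-1}B_r$ factors the kernel of $R$ exactly. Hence
$$a_r(G,\mathbb A)\le2\rho_r(G,\mathbb A). \tag{4}$$

### 2.3 Gaussian projections

**Lemma 1.** *Let $J\in\mathbb C^{N\times r}$ be injective and let $\Omega\in\mathbb C^{r\times N}$ be Gaussian. Put $\Pi=JJ^+$ and $P=J(\Omega J)^{-1}\Omega$. For fixed matrices $a$ and $b$,*
$$\mathbb E\|aJ(\Omega J)^{-1}\|_F\le2\|a\Pi\|_F,\qquad \mathbb E\|aPb\|_F\le3\|a\Pi\|_F\|b\|_F.$$

*Proof.* Let $[Q,Q_\perp]$ be unitary with $QQ^*=\Pi$. Then $\Omega_1=\Omega Q$ and $\Omega_2=\Omega Q_\perp$ are independent Gaussian matrices, and
$$J(\Omega J)^{-1}=Q\Omega_1^{-1},\qquad P=\Pi+Q\Omega_1^{-1}\Omega_2Q_\perp^*.$$

Let $g$ be an independent Gaussian vector. For a matrix $T\neq0$ with singular values $t_i$, the Cauchy–Schwarz inequality gives $(\sum t_i^2|g_i|^2)^{1/2}\ge\sum t_i^2|g_i|/\|T\|_F$. Hence $\mathbb E\|Tg\|\ge\frac{\sqrt\pi}{2}\|T\|_F$.

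The kernel of $[\Omega_1,g]$ is a uniformly distributed line. So $\Omega_1^{-1}g$ has the law of $g'/g_0$, where $(g',g_0)$ is a Gaussian vector. Since $\mathbb E|g_0|^{-1}=\sqrt\pi$,
$$\tfrac{\sqrt\pi}{2}\,\mathbb E\|aQ\Omega_1^{-1}\|_F\le\mathbb E\|aQ\Omega_1^{-1}g\|\le\sqrt\pi\,\|aQ\|_F.$$
This is the first bound. The second follows from it and from $\mathbb E\|T\Omega_2T'\|_F\le\|T\|_F\|T'\|_F$ for fixed $T,T'$. ∎

## 3 Balanced truncation with random test spaces

### 3.1 A mean error bound

We begin with structured systems, as in [6, 18]. Let $\omega$ range over a $\sigma$-finite measure space with measure $\mu$, and let
$$G(\omega)=CK(\omega)^{-1}B,\qquad K(\omega)=\sum_{k=1}^pf_k(\omega)A_k,$$
with $f=(f_1,\dots,f_p)$ measurable and $K(\omega)$ invertible almost everywhere. This includes second-order, delay and affinely parametrized systems.

Define $X_c$ and $X_o$ as in (2), with $x=K^{-1}B$ and $y=CK^{-1}$. Assume that they are finite and positive definite, with square factors $X_c=UU^*$ and $X_o=LL^*$. Put $T_k=L^*A_kU$, and let $s_j$ be the norm of the $j$th column of the stacked matrix $[T_1;\dots;T_p]$. A unitary change of $U$ makes the $s_j$ the singular values of this matrix, which are used for truncation in [4].

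**Theorem 1.** *Let $r<n$, let $V$ consist of the first $r$ columns of $U$, and let $W=L\Omega^*$ with $\Omega\in\mathbb C^{r\times n}$ Gaussian. The projected model $G_r=CV(W^*KV)^{-1}W^*B$ satisfies*
$$\mathbb E\int\frac{\|G-G_r\|_F}{\|f\|}\,d\mu\le\sum_{j>r}s_j+3\Big(pr\sum_{j>r}s_j^2\Big)^{1/2}.$$

*Proof.* Put $u=yL^{-*}$ and $v=U^{-1}x$, so that $\int u^*u\,d\mu=\int vv^*\,d\mu=I$. Split $T=L^*KU=[J,J']$ and $v=[v_1;v_2]$ after $r$ entries. The matrix $J(\omega)$ is injective, so $W^*KV=\Omega J$ is almost surely invertible for almost every $\omega$.

We have $L^*B=Tv$, $CV=uJ$ and $G=uTv$. Thus $G_r=uPTv$, with $P$ as in Lemma 1. Since $PJ=J$,
$$G-G_r=uJ'v_2-uPJ'v_2.$$

For the first term, use $\|uTe_j\|^2\le\|f\|^2\sum_k\|uT_ke_j\|^2$ and the fact that $\sum_k\int\|uT_ke_j\|^2d\mu=s_j^2$. Each row of $v$ has $L^2$ norm one. Expanding $uJ'v_2$ over $j>r$ and applying Cauchy–Schwarz gives
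$$\int\frac{\|uJ'v_2\|_F}{\|f\|}\,d\mu\le\sum_{j>r}s_j.$$

For the second term, let $\Pi_0$ be the orthogonal projection onto the span of the first $r$ columns of all the $T_k$. Its rank is at most $pr$, and its range contains that of every $J(\omega)$. By Lemma 1,
$$\mathbb E\|uPJ'v_2\|_F\le3\|u\Pi_0\|_F\|J'v_2\|_F.$$
Now $\int\|u\Pi_0\|_F^2\,d\mu\le pr$ and $\int\|J'v_2\|_F^2/\|f\|^2\,d\mu\le\sum_{j>r}s_j^2$. Cauchy–Schwarz completes the proof. ∎

No quantity of the reduced model appears on the right-hand side. In the setting of [5] we obtain the following.

**Corollary 1.** *Under Assumption 1, let $\Gamma$ be one Jordan curve. Keep the trial space of* `conformalBT` *and use the test matrix $W=\Sigma^{1/2}\Omega^*$. Then*
$$\mathbb E\,\frac1\ell\int_\Gamma\|G-G_r\|_F\,|dz|\le8\sum_{j>r}\sigma_j+32\Big(r\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$

*Proof.* Take $U=L=\Sigma^{1/2}$ and fix $z_0\in\Gamma$, so that $|z-z_0|\le\ell/2$ on $\Gamma$. Write $zI-A=f_1A_1+f_2A_2$ with
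$$f_1=\frac{\sqrt2(z-z_0)}{\ell},\quad A_1=\frac{\ell}{\sqrt2}I,\quad f_2=\frac1{\sqrt2},\quad A_2=-\sqrt2(A-z_0I).$$
Then $\|f\|\le1$.

We have $y(A-z_0I)=(z-z_0)y-C$ and $C=\frac1{2\pi i}\oint_\Gamma y\,dz$. Taking $L^2(\mu)$ norms gives
$$\|L^*(A-z_0I)\xi\|\le\ell\big(\tfrac12+\tfrac1{2\pi}\big)\|L^*\xi\|\qquad(\xi\in\mathbb C^n).$$
Hence $s_j\le1.18\,\ell\sigma_j$. Apply Theorem 1 with $p=2$ and multiply by $2\pi/\ell$. ∎

These two results do not locate the reduced poles. For that we need a test space whose quality is controlled at every point of $\mathbb A^c$.

### 3.2 From a factorization to a pencil

Let $\mathbb A\ne\mathbb C$ be any open set, and let $(F,H)$ be an $\varepsilon$-factorization of $G$ with $\varepsilon>0$. Let $\mathcal W$ be the space spanned by the columns of $F(w)$ and $wF(w)$. It consists of bounded functions and has dimension at most $2r$.

**Lemma 2.** *There are a finitely supported probability measure $\nu$ on $\mathbb A^c$ and a function $\Phi:\mathbb A^c\to\mathbb C^{q\times d}$, $d\le2r$, with the following properties. The columns of $\Phi$ have mean zero and are orthonormal in $L^2(\nu)$, and $\|\Phi(w)\|_F^2\le14r$ on $\mathbb A^c$. Every $h\in\mathcal W$ satisfies*
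$$h(w)=\int h\,d\nu+\Phi(w)\Lambda h\quad(w\in\mathbb A^c),\qquad\text{where }\Lambda h=\int\Phi^*h\,d\nu. \tag{5}$$

*Proof.* Let the columns of $\Phi$ be a basis of $\mathcal W$ modulo constants. The case $d=0$ is trivial. Otherwise, the determinant of the $d\times d$ covariance matrix of $\Phi$ is bounded over finitely supported probability measures and is positive for some of them. Choose $\nu$ attaining at least half of the supremum. Subtract the mean of $\Phi$ and change the basis so that its covariance is $I$.

Under $(1-t)\nu+t\delta_w$, the covariance is $(1-t)(I+t\Phi(w)^*\Phi(w))$. Therefore
$$(1-t)^d\big(1+t\|\Phi(w)\|_F^2\big)\le2.$$
With $t=1/(d+1)$, this gives $\|\Phi(w)\|_F^2\le(2e-1)(d+1)\le14r$. Formula (5) is the orthonormal expansion of $h$. ∎

Put $F_z(w)=(w-z)F(w)$, and choose $\theta>0$ so that $\theta(1+|z|)\|H(z)\|\le\varepsilon$ on $\mathbb A^c$. With $\Lambda$ acting on columns, define
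$$J(z)=\begin{bmatrix}\Lambda F_z\\ \theta I_r\\ \theta zI_r\end{bmatrix},\qquad b=\begin{bmatrix}\Lambda G\\0\\0\end{bmatrix},\qquad c(z)=\int F_z\,d\nu,\qquad G_0=\int G\,d\nu. \tag{6}$$
Both $J$ and $c$ are affine in $z$, and $J$ has $N\le4r$ rows. The two added blocks make $J(z)$ injective for all $z\in\mathbb C$, and they make its leading coefficient injective too. For $z\in\mathbb C$, set
$$g=cJ^+b,\qquad\beta=\|cJ^+\|_F\,\|(I-JJ^+)b\|_F.$$

**Lemma 3.** *On $\mathbb A^c$ we have $\|G_0-g-G\|\le9\sqrt r\,\varepsilon$ and $\beta\le13r\varepsilon$.*

*Proof.* Fix $z\in\mathbb A^c$. Since $F_z(z)=0$, formula (5) gives $c(z)=-[\Phi(z),0,0]J(z)$. Thus $\|cJ^+\|_F\le\sqrt{14r}$.

The residual $E_z(w)=G(w)-G(z)-F_z(w)H(z)$ has norm at most $\varepsilon$ for all $w\in\mathbb A^c$. Since $\Lambda$ annihilates constants, at the point $z$ we have
$$b-JH=[\Lambda E_z;\,-\theta H;\,-\theta zH],\qquad G_0-cH-G=\int E_z\,d\nu.$$
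By Bessel's inequality and the choice of $\theta$, $\|b-JH\|\le2\varepsilon$. The first claim follows from
$$G_0-g-G=(G_0-cH-G)-cJ^+(b-JH).$$
As $I-JJ^+$ has rank at most $3r$, we also get $\beta\le\sqrt{14r}\sqrt{3r}\,2\varepsilon\le13r\varepsilon$. ∎

So the least squares model $G_0-g$ is accurate, but it is not rational in general. We replace $J^+$ by $(\Omega J)^{-1}\Omega$ with one Gaussian matrix $\Omega\in\mathbb C^{r\times N}$:
$$Y(z)=c(z)(\Omega J(z))^{-1}\Omega b.$$
Almost surely $\det\Omega J(z)$ has $r$ simple zeros $\lambda_1,\dots,\lambda_r$. Indeed, failure is a polynomial condition on $\Omega$, and the added blocks allow $\Omega J(z)=zI-\operatorname{diag}(1,\dots,r)$. Therefore
$$Y(z)=Y_\infty+\sum_{j=1}^r\frac{Y_j}{z-\lambda_j},\qquad\operatorname{rank}Y_j\le1. \tag{7}$$

**Algorithm 1** (BT with a random test space)

*Input:* a system satisfying Assumption 1 and an order $r$.

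1. Compute the Gramians (2). In balanced coordinates, set $F=-y_1$ and $H=x_1$.
2. Choose $\nu$ and $\Phi$ as in Lemma 2. Choose $\theta>0$ with $\theta(1+|z|)\|H(z)\|\le\sigma_{r+1}$ on $\mathbb A^c$.
3. Form (6), draw $\Omega$, and compute the expansion (7).
4. Return $G_r(z)=\sum_{\lambda_j\in\mathbb A}\alpha_jY_j/(z-\lambda_j)$, where the scalars $\alpha_j$ minimize $\|G-G_r\|_{\mathbb A^c}$.

Step 4 is a convex problem in at most $r$ complex unknowns. The output always belongs to $\mathcal R_r(\mathbb A)$. It remains to prove that it is accurate.

## 4 Pole preservation and $\mathcal H_\infty$ error bound

We keep the notation of Section 3.2. The difficulty is that some $\lambda_j$ may lie in or near $\mathbb A^c$. We show that each pole lies in a disk on which $\beta$ is nearly constant, and whose radius controls the residue. If that disk meets $\mathbb A^c$, the pole can be deleted.

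For $\Omega'\in\mathbb C^{r\times N}$ with $\Omega'J(z)$ invertible, put $P'=J(\Omega'J)^{-1}\Omega'$. Then
$$c(\Omega'J)^{-1}\Omega'b-g=cJ^+P'(I-JJ^+)b,$$
and hence
$$\|c(\Omega'J)^{-1}\Omega'b-g\|\le\beta\,\|P'\|. \tag{8}$$

**Lemma 4.** *There is a nonempty set $S\subset\mathbb C$ of at most $6r^2$ points, independent of $\Omega$, with the following property. If $|\zeta-z|\le\operatorname{dist}(z,S)/(3r)$, then $\beta(\zeta)\le9\beta(z)$, the matrix $J(z)^*J(\zeta)$ is invertible, and*
$$\|J(\zeta)(J(z)^*J(\zeta))^{-1}J(z)^*\|\le3.$$

*Proof.* Define three vectors of $r\times r$ or $(r+1)\times(r+1)$ minors:

- $p_0$ lists the maximal minors of $J$;
- $p_1$ lists the maximal minors of $[J;c]$ that contain exactly one row of $c$;
- $p_2$ lists the maximal minors of $[J,b_k]$, for all columns $b_k$ of $b$.

They are vector polynomials of degree at most $r$. Apply the Cauchy–Binet formula to $\det J^*J$, to the coefficient of $t$ in $\det(J^*J+tc^*c)$, and to the Gram determinants of $[J,b_k]$. This gives
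$$\|p_0\|^2=\det J^*J,\qquad\|p_1\|=\|p_0\|\,\|cJ^+\|_F,\qquad\|p_2\|=\|p_0\|\,\|(I-JJ^+)b\|_F.$$
Thus $\beta=\|p_1\|\|p_2\|/\|p_0\|^2$.

The coefficients of $p_i$ span at most $r+1$ dimensions. In a suitable orthonormal basis, $p_i$ therefore has at most $r+1$ nonzero coordinates. Let $S$ collect the zeros of these coordinates for $i=0,1,2$. Then $|S|\le3r(r+1)\le6r^2$, and $S\neq\emptyset$ because $p_0$ is not constant.

If $|\zeta-z|\le\operatorname{dist}(z,S)/(3r)$, factoring each coordinate shows that its relative change is at most $(1+\frac1{3r})^r-1<\frac12$. Hence $\|p_i(\zeta)-p_i(z)\|\le\frac12\|p_i(z)\|$, and so $\beta(\zeta)\le9\beta(z)$.

Let $Q_z$ and $Q_\zeta$ be orthonormal bases of the ranges of $J(z)$ and $J(\zeta)$. By Cauchy–Binet again,
$$|\det Q_z^*Q_\zeta|=\frac{|p_0(z)^*p_0(\zeta)|}{\|p_0(z)\|\|p_0(\zeta)\|}\ge\frac13.$$
All singular values of $Q_z^*Q_\zeta$ are at most one, so the smallest is at least $1/3$. The projection in the statement equals $Q_\zeta(Q_z^*Q_\zeta)^{-1}Q_z^*$, which proves the last claim. ∎

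Write
$$Z(z)=J(z)(\Omega J(z))^{-1}=Z_\infty+\sum_{j=1}^r\frac{Z_j}{z-\lambda_j}.$$
Each $Z_j$ has rank exactly one, because the zeros are simple and $J(\lambda_j)$ is injective. Let $d_j$ be the distance from $\lambda_j$ to $S\cup\{\lambda_k:k\ne j\}$.

**Lemma 5.** *With probability at least $0.87$, we have $\|Z_j\|\le4000\,r^3d_j$ for all $j$.*

*Proof.* Let $u\in\mathbb C^r$ and $v\in\mathbb C^N$ be uniformly distributed unit vectors, independent of each other and of $\Omega$. If $e\in\mathbb C^N$ is a fixed unit vector, then $\mathbb P(|v^*e|^2\le\eta)\le N\eta$, and similarly for $u$. Take $\eta=1/(100r^2)$ and apply this to the two singular vectors of each $Z_j$. Except with probability $0.05$,
$$|v^*Z_ju|\ge\|Z_j\|/(100r^2)\qquad(1\le j\le r). \tag{9}$$

Decompose $\Omega=\Omega_0+tuv^*$ with $t=u^*\Omega v$. The scalar $t$ is Gaussian and independent of $(u,v,\Omega_0)$. There are polynomials $\chi_0,\chi_1$ of degree at most $r$, depending only on $(u,v,\Omega_0)$, such that
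$$\det\big((\Omega_0+\tau uv^*)J(z)\big)=\chi_0(z)+\tau\chi_1(z)\qquad(\tau\in\mathbb C).$$
Differentiation at $\tau=t$ gives $\chi_1=(v^*Zu)\det\Omega J$. Therefore
$$\phi(z):=-\frac{\chi_0(z)}{\chi_1(z)}=t-\frac1{v^*Z(z)u}.$$
Almost surely all $v^*Z_ju$ are nonzero. Then $\phi$ is a nonconstant rational map of degree at most $r$, with
$$\phi(\lambda_j)=t,\qquad|\phi'(\lambda_j)|=|v^*Z_ju|^{-1}.$$

The critical values of $\phi$, together with $\phi(\infty)$ and $\phi(S)$, form a set of at most $8r^2$ points that is independent of $t$. Let $s=1/(10r)$. Except with probability $8r^2s^2=0.08$, the disk $|\tau-t|<s$ avoids this set.

In that case, for each $j$, the branch of $\phi^{-1}$ taking $t$ to $\lambda_j$ is holomorphic and univalent on the disk. Its image omits $S$. It also omits every $\lambda_k$ with $k\ne j$, since $\phi(\lambda_k)=t$. Koebe's one-quarter theorem gives $d_j\ge s|v^*Z_ju|/4$. Combine this with (9). ∎

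We can now prove the converse of (4).

**Theorem 2.** *Let $\mathbb A\ne\mathbb C$ be any open set and let $G:\mathbb A^c\to\mathbb C^{q\times m}$ be bounded. Then*
$$\tfrac12\,a_r(G,\mathbb A)\le\rho_r(G,\mathbb A)\le\kappa r^6\,a_r(G,\mathbb A), \tag{10}$$
*with an absolute constant $\kappa$.*

*More precisely, start from any $\varepsilon$-factorization with $\varepsilon>0$. With probability at least $1/2$, deleting some of the pole terms in (7) gives a function $\widetilde Y$ such that $G_0-\widetilde Y\in\mathcal R_r(\mathbb A)$ and*
$$\|G-(G_0-\widetilde Y)\|_{\mathbb A^c}\le\kappa r^6\varepsilon.$$

*Proof.* By (4), it suffices to prove the second statement.

We have $\mathbb E\|\Omega\|_F\le2r$. Lemma 1, applied to the leading coefficient of $J$, gives $\mathbb E\|Z_\infty\|_F\le2\sqrt r$. By Markov's inequality and Lemma 5, with probability at least $0.67$,
$$\|\Omega\|\le20r,\qquad\|Z_\infty\|\le20\sqrt r,\qquad\|Z_j\|\le4000r^3d_j\quad(1\le j\le r).$$
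Fix such an $\Omega$. In particular all $d_j$ are positive. Put $\beta_0=13r\varepsilon$ and
$$\mathbb D_j=\{z:|z-\lambda_j|<d_j/(7r)\}.$$

*Step 1: a bound outside the disks.* The larger disks $|z-\lambda_j|<d_j/2$ are pairwise disjoint. So if $z$ lies in no $\mathbb D_j$,
$$\sum_j\frac{d_j}{|z-\lambda_j|}\le7r+2(r-1)\le9r. \tag{11}$$
At such a point, $\|Z(z)\Omega\|\le\kappa r^5$. By (8),
$$\|Y(z)-g(z)\|\le\kappa r^5\beta(z). \tag{12}$$

*Step 2: deletion.* Any two points $z,\zeta$ of the closed disk $\overline{\mathbb D}_j$ satisfy
$$|z-\zeta|\le\frac{2d_j}{7r}\le\frac{\operatorname{dist}(z,S)}{3r},$$
so Lemma 4 applies to them. Call $j$ *spurious* if $\mathbb D_j$ meets $\mathbb A^c$. For spurious $j$, Lemmas 3 and 4 give $\beta\le9\beta_0$ on $\overline{\mathbb D}_j$.

Multiply (8), with $\Omega'=\Omega$, by $|z-\lambda_j|$ and let $z\to\lambda_j$. Since $g$ is continuous, for spurious $j$ we obtain
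$$\|Y_j\|\le\beta(\lambda_j)\|Z_j\|\|\Omega\|\le\kappa r^4\beta_0d_j. \tag{13}$$
Define
$$\widetilde Y(z)=Y(z)-\sum_{j\text{ spurious}}\frac{Y_j}{z-\lambda_j}.$$
The remaining poles lie in $\mathbb A$, and their residues have rank at most one. Thus $G_0-\widetilde Y\in\mathcal R_r(\mathbb A)$. By (11)–(13),
$$\|\widetilde Y-g\|\le\kappa r^5\beta_0 \tag{14}$$
holds on $\mathbb A^c\setminus\bigcup_j\mathbb D_j$ and on the boundary of every spurious disk.

*Step 3: a bound inside the disks.* Let $z\in\mathbb A^c\cap\mathbb D_j$, so that $j$ is spurious. Consider
$$\widehat Y(\zeta)=c(\zeta)(J(z)^*J(\zeta))^{-1}J(z)^*b.$$
By Lemma 4 and (8), $\widehat Y$ is holomorphic on $\overline{\mathbb D}_j$ and satisfies $\|\widehat Y-g\|\le27\beta_0$ there. Moreover $\widehat Y(z)=g(z)$.

The function $\widetilde Y-\widehat Y$ is holomorphic on $\overline{\mathbb D}_j$. By (14), its norm on the boundary is at most $\kappa r^5\beta_0$. The maximum principle now gives (14) at $z$, with a larger absolute constant.

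Hence (14) holds on all of $\mathbb A^c$. Lemma 3 finishes the proof. ∎

To apply Theorem 2 to the Gramians (2), we pass from $L^2$ bounds on $\Gamma$ to pointwise bounds.

**Lemma 6.** *Let $\Gamma$ be as in Assumption 1, with every component of diameter at least $\delta>0$. For $w\in\Gamma$ and an integer $k\ge1$, there is a scalar function $\varphi_w$ with $\|\varphi_w\|_{L^2(\mu)}\le24k/\sqrt\delta$, supported in $|\zeta-w|\le\delta/2$, such that*
$$\Big\|h(w)-\int h\varphi_w\,d\mu\Big\|\le2^{-k}\|\varphi_w\|_{L^1(\mu)}\max_{|\zeta-w|\le\delta}\|h(\zeta)\|$$
*for every matrix function $h$ holomorphic on $|\zeta-w|\le\delta$.*

*Proof.* There is a subarc $\gamma\subset\Gamma$ in the disk $|\zeta-w|\le\delta/2$ that joins $w$ to the boundary of that disk. Its logarithmic capacity is at least a quarter of its diameter, and so at least $\delta/8$.

Pommerenke's inequality [15] states that a polynomial $p$ of degree at most $k$ satisfies
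$$\max_\gamma|p'|\le\frac{ek^2}{2\operatorname{cap}\gamma}\max_\gamma|p|$$
on any continuum $\gamma$. Hence $|p|\ge\frac12\max_\gamma|p|$ on a subarc of length $\delta/(8ek^2)$. It follows that $|p(w)|\le24k\delta^{-1/2}\|p\|_{L^2(\gamma,\mu)}$.

Let $\varphi_w$ represent the functional $p\mapsto p(w)$ in $L^2(\gamma,\mu)$, with minimal norm. On $\gamma$, the function $h$ differs from its Taylor polynomial of degree $k$ at $w$ by at most $2^{-k}\max\|h\|$. This proves the claim. ∎

For the lower bound we use the Cauchy operator $(\mathcal C_\Gamma h)(w)=\mathrm{p.v.}\int h(z)(w-z)^{-1}d\mu(z)$. By David's theorem [7], it is bounded on $L^2(\mu)$ when $\Gamma$ is Ahlfors regular, that is, when the length of $\Gamma$ in a disk is at most a fixed multiple of the radius.

**Theorem 3.** *Let Assumption 1 hold. Choose $\delta>0$ such that every component of $\Gamma$ has diameter at least $\delta$ and the eigenvalues of $A$ have distance more than $2\delta$ from $\Gamma$. Let $M$ be the maximum of $\|G\|$ within distance $2\delta$ of $\Gamma$.*

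*The model returned by Algorithm 1 has at most $r$ states and all its poles in $\mathbb A$. With probability at least $1/2$,*
$$\|G-G_r\|_{\mathbb A^c}\le\kappa r^6\,\frac{\operatorname{diam}\mathbb A}{\delta}\,\log^2\!\Big(2+\frac{\ell M}{\delta\sigma_{r+1}}\Big)\,\sigma_{r+1}, \tag{15}$$
*where $\kappa$ is absolute. If $\Gamma$ is Ahlfors regular, every $R\in\mathcal R_r(\mathbb A)$ satisfies*
$$\|G-R\|_{\mathbb A^c}\ge\frac{\sigma_{r+1}}{2\|\mathcal C_\Gamma\|}. \tag{16}$$

*Proof.* The resolvent identity gives
$$G(w)-G(z)=-(w-z)y(w)x(z). \tag{17}$$
For $F=-y_1$ and $H=x_1$, the expression inside the norm in (3) is therefore $-(w-z)\Delta(w,z)$, where $\Delta(w,z)=y_2(w)x_2(z)$. In each variable it is rational, bounded at infinity, and has its poles in $\mathbb A$. By the maximum principle, (3) holds whenever
$$\varepsilon\ge\operatorname{diam}\mathbb A\cdot\max_{\Gamma\times\Gamma}\|\Delta\|. \tag{18}$$

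We first bound $\Delta$ crudely when $w$ and $z$ are within distance $\delta$ of $\Gamma$. There $\|y(w)x(z)\|\le4M/\delta$. This follows directly from (17) if $|w-z|\ge\delta/2$, and from Cauchy's estimate for $G'$ otherwise. Consequently
$$y(w)\Sigma y(w)^*=\int_\Gamma\big(y(w)x\big)\big(y(w)x\big)^*d\mu\preceq\frac{16\ell M^2}{\delta^2}I.$$
Thus $\|y_1(w)\|^2\le16\ell M^2/(\delta^2\sigma_r)$, and the same bound holds for $\|x_1(z)\|^2$. Put $\eta=\ell M/(\delta\sigma_{r+1})$. Since $\Delta=yx-y_1x_1$,
$$\ell\,\|\Delta(w,z)\|\le(4\eta+16\eta^2)\,\sigma_{r+1}. \tag{19}$$

Now let $w,z\in\Gamma$. The Gramians of $y_2$ and $x_2$ have norm $\sigma_{r+1}$, so
$$\Big\|\iint\varphi_w(\zeta)\Delta(\zeta,\zeta')\varphi_z(\zeta')\,d\mu(\zeta)\,d\mu(\zeta')\Big\|\le\sigma_{r+1}\|\varphi_w\|_{L^2}\|\varphi_z\|_{L^2}\le\frac{\kappa k^2}{\delta}\sigma_{r+1}.$$
Apply Lemma 6 in each variable. Using (19), the bound $\|\varphi_w\|_{L^1}\le10k\sqrt{\ell/\delta}$ and $\ell\ge\delta$, we obtain
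$$\|\Delta(w,z)\|\le\frac{\kappa k^2}{\delta}\big(1+2^{-k}(4\eta+16\eta^2)\big)\sigma_{r+1}.$$
Choose $k=\lceil2\log_2(2+\eta)\rceil$. By (18), $(F,H)$ is an $\varepsilon$-factorization with
$$\varepsilon=\kappa\,\frac{\operatorname{diam}\mathbb A}{\delta}\log^2(2+\eta)\,\sigma_{r+1}.$$
Taking $\kappa$ large enough ensures $\varepsilon\ge\sigma_{r+1}$, so the value of $\theta$ in Algorithm 1 is admissible.

Theorem 2 now gives, with probability at least $1/2$, a model $G_0-\widetilde Y$ with error at most $\kappa r^6\varepsilon$. The set $\mathbb A^c$ is unbounded and $G(\infty)=0$. Dropping the constant term of the model therefore at most doubles the error. What remains is a competitor in Step 4, with $\alpha_j\in\{0,-1\}$. This proves (15).

For (16), consider the integral operator on $L^2(\mu)$ with kernel $y(w)x(z)$. Its nonzero singular values are $\sigma_1,\dots,\sigma_n$. The corresponding operator for $R$ has rank at most $r$. By (17), their difference is, up to sign, the commutator of $\mathcal C_\Gamma$ with multiplication by $G-R$. Hence $\sigma_{r+1}\le2\|\mathcal C_\Gamma\|\,\|G-R\|_{\mathbb A^c}$. ∎

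On regular boundaries, (15) and (16) show that $\sigma_{r+1}$ determines the optimal error up to the factors displayed. These factors contain neither the system dimensions nor an eigenvector condition number. Additional holes enter only through $\delta$, $M$ and $\log\ell$.

## 5 Examples

### 5.1 Truncation can fail on an annulus

Let $\mathbb A=\{\frac12<|z|<2\}$ and let $n\ge4$ be even. With indices taken modulo $n$, put $Ae_j=e_{j+1}$, $B=e_0$ and $C=e_0^T$. Then $G(z)=z^{n-1}/(z^n-1)$, and the $j$th entry of $x(z)$ is $z^{n-1-j}/(z^n-1)$ for $0\le j<n$.

By rotational symmetry, both Gramians (2) are diagonal. Integration over the two circles gives
$$(X_c)_{jj}=(X_o)_{-j,-j}=\frac{2(4^{n-1-j}+4^j)}{4^n-1}\qquad(0\le j<n).$$
The smallest singular value is simple and belongs to the state $j=n/2$. It equals
$$\sigma_n=\frac52\cdot\frac{2^n}{4^n-1}\le3\cdot2^{-n}.$$

Deterministic truncation to $r=n-1$ deletes that state and breaks the cycle. The reduced matrix is nilpotent, and $G_r(z)=1/z$. Its pole lies in the hole. Its error $1/(z(z^n-1))$ has modulus greater than one on the whole inner circle.

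In contrast, Theorem 3 applies with $\delta=1/5$ and with $M$ bounded independently of $n$. With the same Gramians and the same $r$, Algorithm 1 keeps the poles in $\mathbb A$. With probability at least $1/2$, its error is $O(n^82^{-n})$.

### 5.2 A factor of order $r$ is necessary

Let $r=2k$, $\mathbb A^c=\{1\le|z|\le e^k\}$ and $G(z)=\log|z|$. A rational function without poles on $\mathbb A^c$ has the same mean over both boundary circles. The means of $G$ are $0$ and $k$, so $\rho_r(G,\mathbb A)\ge k/2$.

For $1\le j\le k$, let $\chi_j$ be the indicator function of $\{|z|\ge e^j\}$. Define a kernel of rank at most $r$ by
$$F(w)H(z)=\sum_{j=1}^k\left(\frac{\chi_j(w)(1-\chi_j(z))}{w}+\frac{(1-\chi_j(w))\chi_j(z)}{z}\right).$$
Put $l=\lfloor\log|w|\rfloor-\lfloor\log|z|\rfloor$. If $l\ge1$, then $FH=l/w$, and
$$|l-(w-z)FH|=l\,|z/w|\le le^{1-l}\le1.$$
The case $l\le-1$ is symmetric, and $FH=0$ when $l=0$. Also $|G(w)-G(z)-l|\le1$. Hence $a_r(G,\mathbb A)\le2$, and
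$$\rho_r(G,\mathbb A)\ge\frac r8\,a_r(G,\mathbb A).$$

## 6 Conclusions

For bounded matrix functions on the complement of any open set, weighted low-rank approximation of the Loewner kernel and model reduction with confined poles are equivalent up to a polynomial factor in the order. Under Assumption 1, this gives the boundary Gramians of [5] an a priori uniform error bound on domains of any finite connectivity. The reduced model is obtained with a random test space and the deletion of spurious poles.

The results have limits. The optimal exponent in (10) lies between $1$ and $6$, and we have not determined it. We do not claim that $a_r$ can be computed efficiently in general. The bound (15) deteriorates as the spectrum approaches the boundary, and on a disk the classical BT bound avoids this loss. Theorem 1 controls neither the poles nor the uniform error. Finally, the reduced models are complex even when the system is real, and Algorithm 1 has not been tested numerically.
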